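# How Many Chains Can a Lipschitz Transport Save in Parallel Tempering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Parallel Tempering (APT) places learned transports between neighbouring annealing distributions so that fewer chains are needed. We determine how large this saving can be on a standard type of multimodal problem: a geometric path that tilts a product of $d$ double wells of unit width and separation $2a$, with $a\ge 8\sqrt{\log d}$ and $d$ large. We assume only that each backward accelerator is an $L$-Lipschitz function of its input and its Gaussian noise. With $\ell=L/a$, the least number of chains at which every swap can be accepted with probability at least $1/4$ is, up to universal constants,
$$1+\frac{d}{\sqrt d+\ell\sqrt{\log(2+d/\ell)}}.$$
Under efficient local exploration, the least number of swaps per round trip has the order of its square. When $\ell\ll\sqrt{d/\log d}$, no such accelerator asymptotically improves on the classical swap away from the reference, however many steps it takes. Above this threshold, for deeper wells and intermediate step sizes, we find the exact limit of the best acceptance probability. Coordinatewise flows are optimal up to a logarithm. The obstruction lies in the path: on a redesigned path, $O(a^2)$ chains suffice with $L=2$.

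## 1 Introduction

Parallel Tempering (PT) samples a multimodal distribution by running chains along an annealing path and exchanging the states of neighbours. An exchange succeeds only when neighbouring distributions overlap. For products in dimension $d$, this typically requires about $\sqrt d$ chains (Syed et al., 2022).

Zhang et al. (2026), building on Ballard & Jarzynski (2009), introduced APT to relax this requirement. Before an exchange, both states are moved by *accelerators*, such as normalising flows or $K$ steps of a controlled diffusion. For diffusions with Lipschitz drifts, they prove that the rejection rate is at most $r_\infty+O(K^{-1/2})$. They argue that good accelerators make the continuous-time rate $r_\infty$ far smaller than the classical one. Their analysis leaves open when such accelerators exist.

We answer this question for a deep-well analogue of their ManyWell benchmark. Annealing changes the weights of its $2^d$ modes. To heat a sample, an accelerator must therefore cut one mode into many pieces and send them to different wells. A continuous map leaves some mass between the wells, and this mass is rejected. We measure the trade-off exactly. Accelerators begin to help at $L\asymp a\sqrt{d/\log d}$, and reducing the number of chains to $N\ll\sqrt d$ takes
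$$L\asymp \frac{ad}{N\sqrt{\log 2N}}.$$
The lower bounds cover deterministic and stochastic accelerators and do not depend on $K$. They place no restriction on the forward accelerator or on how far a state is moved.

The closest prior work concerns a single Lipschitz map from a unimodal source to a multimodal target (Cornish et al., 2020; Salmona et al., 2022; Grenioux et al., 2023). For $M$ modes, Tanielian et al. (2020) and Issenhuth et al. (2023) show that $L$ must exceed the separation by a factor of order $\sqrt{\log M}$. An estimate of that form would allow a swap to create $\ell^2$ nats of entropy, and would rule out acceleration only for $\ell\ll d^{1/4}$. We show that the true allowance is linear in $\ell$, up to an explicit logarithm. To our knowledge, matching bounds on the number of chains that Lipschitz transports require have not been published.

Our proof uses a recent nuclear-norm form of Gaussian isoperimetry (arXiv:2612.50625), which extends the multi-bubble inequality of Milman & Neeman (2022). That inequality is not a contribution of this paper. Our optimal construction uses the soft-covering method of Wyner (1975) and Han & Verdú (1993).

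## 2 Accelerated Parallel Tempering

Fix a path $(\pi^\beta)_{\beta\in[0,1]}$ and a schedule $0=\beta_0<\dots<\beta_N=1$. Consider neighbouring levels $\beta<\beta'$, and put $\Delta=\beta'-\beta$. The forward accelerator defines a law $\mathbb P$ on paths $X_{0:K}$ with $X_0\sim\pi^\beta$. The backward accelerator defines an equivalent law $\mathbb Q$ with $X_K\sim\pi^{\beta'}$. By Theorem 1 of Zhang et al. (2026), the swap is rejected at stationarity with probability
$$r=\|\mathbb P\otimes\mathbb Q-\mathbb Q\otimes\mathbb P\|_{\rm TV}.$$
Marginalisation and the triangle inequality give
$$\|\mathbb P-\mathbb Q\|_{\rm TV}\le r\le2\|\mathbb P-\mathbb Q\|_{\rm TV}.\tag{1}$$
Classical PT uses identity accelerators. We write $r^{\rm PT}$ for its rejection rate.

**Round trips.** With $r_n$ the rejection rate of the $n$-th swap, define
$$\tau=\Big(2+2\sum_{n=1}^N\frac{r_n}{1-r_n}\Big)^{-1}.\tag{2}$$
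Under efficient local exploration this is the round trip rate (Zhang et al., 2026, Assumption 1 and Proposition 2). The number of swap attempts per round trip is then proportional to $N/\tau$. Without that assumption, the stationary round trip rate is still at most $\min_n(1-r_n)$, since each round trip crosses every pair of levels.

## 3 Lipschitz Accelerators on Many Wells

### 3.1 The annealing path

We use the geometric path on $\mathbb R^d$ given by
$$\pi^\beta(x)\propto\prod_{i=1}^d e^{-x_i^2/2+\beta x_i/a}\cosh(ax_i).\tag{3}$$
The reference $\pi^0$ is a product of symmetric two-component mixtures, and annealing switches on a linear field. Equivalently,
$$X=aS+(\beta/a)\mathbf 1+Z,\qquad S\sim\mu_\beta,\qquad \mu_\beta(s)=\frac{e^{\beta m(s)}}{(2\cosh\beta)^d}.$$
Here $s\in\{-1,1\}^d$, $m(s)=\sum_i s_i$, and $Z$ is an independent standard Gaussian.

Let $H_\beta$ be the entropy of $\mu_\beta$ in nats. The entropy gap of a swap is
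$$\Delta H:=H_\beta-H_{\beta'}=d\int_\beta^{\beta'}b\,\mathrm{sech}^2 b\,\mathrm db.$$
It is at most $d\Delta$, and it is at least $d\Delta/10$ when $\beta'\ge1/2$.

### 3.2 The accelerators

**Definition 1.** A swap is *$L$-Lipschitz* if, under $\mathbb Q$, we can write $X_0=G(X_K,\xi)$. Here $\xi$ is a standard Gaussian vector of any finite dimension, independent of $X_K$, and $G$ is jointly $L$-Lipschitz in Euclidean norm.

For a normalising flow, $G$ is the inverse flow. For a diffusion, consider the backward steps
$$X_{k-1}=X_k+K^{-1}b_k(X_k)+\sigma_kK^{-1/2}\xi_k,$$
with $\lambda$-Lipschitz total drifts $b_k$ and $0\le\sigma_k\le\sigma$. Grönwall's inequality and Cauchy–Schwarz give $L\le e^\lambda\sqrt{1+\sigma^2}$ for every $K$. This includes the accelerators in Proposition 3 of Zhang et al. (2026).

**Standing assumptions.** The path is (3) unless stated otherwise, $d$ exceeds a universal constant, $a\ge8\sqrt{\log d}$, and $L\ge1$. We set $\ell=L/a$. The constants $c,C>0$, and those implied by $\asymp$, are universal.

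## 4 Analysis of Lipschitz APT

We begin with a single swap. The proof is in Appendix B.1.

**Theorem 1.** *If $\beta'\ge1/2$, every $L$-Lipschitz swap satisfies*
$$1-r\le\exp\left(-\frac{c\,d\Delta}{\sqrt d+\ell\sqrt{\log(2/\Delta)}}\right)+d^{-7}.$$

The numerator is the entropy gap. The term $\sqrt d$ is the gap that ordinary fluctuations can bridge, and the other term is the contribution of the accelerator.

**Scaling with the number of chains.** Define
$$\Gamma_N=\frac d{\sqrt d+\ell\sqrt{\log2N}},\qquad N_*=1+\frac d{\sqrt d+\ell\sqrt{\log(2+d/\ell)}}.$$

**Theorem 2.** *Consider all schedules and all $L$-Lipschitz swaps.*

*(a) Some swap has acceptance probability at most $e^{-c\Gamma_N/N}+d^{-7}$. If $N\le d^4$, then also*
$$\tau^{-1}\ge1+c\,(\Gamma_N+\Gamma_N^2/N).$$

*(b) The least $N$ for which every swap can have acceptance probability at least $1/4$ is $\asymp N_*$. Moreover, $\inf N/\tau\asymp N_*^2$.*

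The lower bounds are proved in Appendix B.2 and the upper bounds in Appendix C.2. The first assertion of (a) also bounds the stationary round trip rate for any local exploration kernels.

**Exact limits.** On either side of the threshold we can identify the best swap. Appendix D contains the proof.

**Theorem 3.** *Let $d\to\infty$, with $a,L,\beta,\beta'$ depending on $d$. Let $r_*$ be the infimum of $r$ over $L$-Lipschitz swaps.*

*(a) Suppose $\ell=o(\sqrt{d/\log d})$. For each fixed $b_0>0$, uniformly over $b_0\le\beta<\beta'\le1$,*
$$r_*=r^{\rm PT}+o(1).$$
*On schedules whose steps are all of order $d^{-1/2}$, the best value of $\tau$ is therefore $1+o(1)$ times that of classical PT.*

*(b) Suppose $a/\sqrt{\log d}\to\infty$, $\beta'\ge1/2$ and $d^{-1/2}\ll\Delta\ll1$. If*
$$\frac{\Delta H}{\ell}\sqrt{\frac8{\log(1/\Delta)}}\to u\in(0,\infty),$$
*then $1-r_*\to e^{-u}$.*

For example, the diffusions of Section 3.2 fall under (a) whenever $e^\lambda\sqrt{1+\sigma^2}=o(\sqrt d)$. Neither training nor increasing $K$ then yields an asymptotic gain over the classical swap.

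## 5 Design Space for Lipschitz APT

Write $h$ for the binary entropy. Let $z_p$ be the upper $p$-quantile of the standard normal law, and let $\mathcal I(p)$ be the normal density at $z_p$.

### 5.1 Recoding accelerators

Flipping a sign at random requires a cut. Relabelling whole modes requires none, and is always possible once $L$ exceeds about $2\sqrt d$. Our optimal accelerator first relabels the modes by a random code. It then flips just enough signs to supply the missing entropy. See Appendix C.1.

**Proposition 1.** *Let $L>2\sqrt d+1$ and $w=2a/(L-2\sqrt d-1)$. Suppose $p\in(0,0.1]$ and $g>0$ satisfy $d\,h(p)\ge\Delta H+2g$. Then there is an $L$-Lipschitz swap with $K=1$ and*
$$1-r\ge\big(1-w\,\mathcal I(p)e^{wz_p}\big)_+^d-e^{-g/2}-18d/g^2-2d^{-7}.$$

### 5.2 Coordinatewise flows

The code in Proposition 1 is a table with $2^d$ entries. An explicit flow needs a Lipschitz constant that is larger only by a factor of order $\log2N$. See Appendix C.3.

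**Proposition 2.** *Let $N\le d$ and $L\ge Cad\sqrt{\log 2N}/N$. On the uniform schedule there are coordinatewise, piecewise smooth flows whose swaps are $L$-Lipschitz and have $r_n\le1/2$.*

### 5.3 Changing the path

The lower bounds use the fact that the wells stay separated at every level. This hypothesis cannot be dropped. See Appendix C.3.

**Proposition 3.** *There is a sequence of product distributions from $\pi^0$ to $\pi^1$, with $N\le Ca^2$, for which $2$-bi-Lipschitz flows make every swap succeed.*

For $a\asymp\sqrt{\log d}$ and $L=2$, the geometric path thus needs order $\sqrt d$ chains, while a redesigned path needs $O(\log d)$.

## 6 Conclusion

On the path (3), the Lipschitz constant of the backward accelerators determines how many chains APT can save. For moderate Lipschitz constants, improving the accelerators cannot replace choosing a better path.

Several limitations remain. The wells deepen with $d$, so the theorems make no numerical prediction for the fixed-depth ManyWell-32 benchmark. They do not cover diffusion paths. The optimal accelerator is an existence result, and for deterministic flows a logarithmic gap remains. We have also not found the exact limit of $r_*$ in the critical window $\ell\asymp\sqrt{d/\log d}$.

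## A The Entropy a Lipschitz Accelerator Can Create

### A.1 The mass lost by cutting

Let $\gamma$ denote standard Gaussian measure and $\|\cdot\|_*$ the nuclear norm. For a law $\nu$ on $\mathbb R^d$, let $\mathrm{MCov}(\nu)$ be the supremum of $\mathbb E\langle Y,Z\rangle$ over couplings of $Y\sim\nu$ and $Z\sim\gamma$. We use the following known inequality.

**Fact** (arXiv:2612.50625, inequality (4.2) and Proposition 4.5). *For bounded Lipschitz $F:\mathbb R^k\to\mathbb R^d$,*
$$\mathrm{MCov}(F_\#\gamma)\le\mathbb E\|DF(Z)\|_*.\tag{4}$$

In that paper's terms, Brenier rearrangement does not increase nuclear-norm variation. Appendix E gives a proof of the form (4) for completeness. We first convert it into a bound on lost mass.

**Lemma 1.** *Let $A\subset\mathbb R^k$ be Borel with $\gamma(A)=\alpha>0$. Let $F:A\to\mathbb R^d$ be $M$-Lipschitz with finite range, and let $\nu$ be the law of $F(Z)$ given $Z\in A$. Then $\mathrm{MCov}(\nu)\le M\log(1/\alpha)$.*

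*Proof.* By inner approximation, assume $A$ is compact. Fix $M'>M$. The level sets of $F$ are a positive distance apart. We can therefore extend $F$ to be locally constant and $M'$-Lipschitz on an open set $U\supset A$. Kirszbraun's theorem extends it to $\mathbb R^k$.

Let $T=\nabla\varphi$ be the Brenier map from $\gamma$ to $\gamma(\cdot\mid A)$, and let $T_t$ be its mollification at scale $t$. Then $T_t$ is bounded and Lipschitz, with $DT_t\succeq0$. Almost everywhere, $T_t\to T\in A$ and $DT_t\to\nabla^2\varphi$, the Alexandrov Hessian.

We have $|D(F\circ T_t)v|\le M'|DT_t\,v|$ for all $v$, and the left side vanishes where $T_t\in U$. Hence
$$\|D(F\circ T_t)\|_*\le M'\,\mathrm{tr}(DT_t)\,(1-\mathbf 1\{T_t\in U\}).$$
Gaussian integration by parts gives $\mathbb E\,\mathrm{tr}\,DT_t=\mathbb E\langle Z,T_t\rangle$. Apply (4) and let $t\to0$, using Fatou's lemma on the subtracted term:
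$$\mathrm{MCov}(\nu)\le M'\,\mathbb E\big[\langle Z,T\rangle-\mathrm{tr}\nabla^2\varphi\big].$$

We finish as in the transport proof of Talagrand's inequality (Cordero-Erausquin, 2002). The change of variables formula holds almost everywhere (McCann, 1997), so
$$\mathrm{tr}\nabla^2\varphi\ge k+\log\det\nabla^2\varphi=k+\log\alpha+\tfrac12(|T|^2-|Z|^2).$$
The last expectation is thus at most $\log(1/\alpha)-\frac12\mathbb E|T-Z|^2$. Let $M'\downarrow M$. ∎

### A.2 From lost mass to entropy

As $p\to0$, we have $h(p)\sim p\log(1/p)$ and $\mathcal I(p)\sim p\sqrt{2\log(1/p)}$. Therefore
$$\frac{h(p)}{2\mathcal I(p)}\sim\sqrt{\tfrac18\log\tfrac1{h(p)}}.\tag{5}$$
For $\eta\in(0,1/2]$, let $\lambda(\eta)$ be the supremum of the left side over $\{p:h(p)\ge\eta\}$. Then $\lambda(\eta)\le C\sqrt{\log(1/\eta)}$, and $\lambda(\eta)\sim\sqrt{\log(1/\eta)/8}$ as $\eta\to0$.

**Lemma 2.** *Every law $\nu$ on $\{-1,1\}^d$ has entropy at most $\eta d+\lambda(\eta)\,\mathrm{MCov}(\nu)$.*

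*Proof.* Let $p_i=\nu(S_i=1\mid S_{<i})$. Generate $S$ sequentially, setting $S_i=1$ exactly when $Z_i>z_{p_i}$. This coupling gives $\mathrm{MCov}(\nu)\ge2\sum_i\mathbb E\,\mathcal I(p_i)$. The entropy equals $\sum_i\mathbb E\,h(p_i)$, and $h\le\eta+2\lambda(\eta)\mathcal I$. ∎

Now fix an $L$-Lipschitz swap. Write $\mu=\mu_\beta$, $\mu'=\mu_{\beta'}$ and $\varepsilon=d^{-7}$. Put $a_0=a-4\sqrt{\log d}\ge a/2$, and define the union of the wells by
$$\Omega_\beta=\{x:|x_i-\beta/a|\ge a_0\text{ for all }i\}.$$
On $\Omega_\beta$, the *label* $\mathrm{sgn}(x-(\beta/a)\mathbf 1)$ is $(1/a_0)$-Lipschitz. By a union bound, a draw from $\pi^\beta$ lies in $\Omega_\beta$ and has label $S$, except with probability at most $\varepsilon$.

Let $I$ be the label of $X_0$. Under $\mathbb Q$, write $X_K=aJ+(\beta'/a)\mathbf 1+Z$ with $J\sim\mu'$. Define
$$\kappa(i\mid j)=\mathbb Q(X_0\in\Omega_\beta,\,I=i\mid J=j),\qquad\tilde\mu(i)=\sum_j\mu'(j)\kappa(i\mid j).$$
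The information created by the accelerator is $D=-\log\kappa(I\mid J)$ on $\{X_0\in\Omega_\beta\}$. We set $D=0$ elsewhere.

**Lemma 3.** *Let $\eta\in(0,1/2]$ and $B=1+\lambda(\eta)L/a_0$. For all $s$,*
$$\mathbb Q(D>s)\le e^{-(s-\eta d)/B},\qquad \mathbb E_{\mathbb Q}D\le\eta d+B(r+\varepsilon).$$

*Proof.* Condition on $J=j$. Consider an event $E=\{X_0\in\Omega_\beta,I\in\mathcal S\}$ of conditional probability $\alpha>0$. On $E$, the label $I$ is an $(L/a_0)$-Lipschitz function of the standard Gaussian $(Z,\xi)$. Lemmas 1 and 2 give
$$\mathbb E[D\mid E]=\log(1/\alpha)+\mathrm{Ent}(I\mid E)\le\eta d+B\log(1/\alpha).$$
For $s\ge0$, the choice $E=\{D>s\}$ gives the first claim. For $s<0$ that claim is trivial.

For the second claim, take $E=\{X_0\in\Omega_\beta\}$ and use $\alpha\log(1/\alpha)\le1-\alpha$. Average over $j$, noting that $\mathbb Q(X_0\notin\Omega_\beta)\le r+\varepsilon$ by (1). ∎

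## B Lower Bounds

### B.1 Proof of Theorem 1

Write $\imath_b=-\log\mu_b$, and put
$$x=\frac{d\Delta}{\sqrt d+\ell\sqrt{\log(2/\Delta)}}.$$
We use Lemma 3 with $\eta=\zeta\Delta$, where $\zeta\le1/50$ is a small constant fixed below. Then $\sqrt d+B\le Cd\Delta/x$.

*Large steps.* Let $g=\eta d$ and $\mathcal S=\{i:\tilde\mu(i)\ge e^{-H_\beta+2g}\}$, so that $|\mathcal S|\le e^{H_\beta-2g}$. By Hoeffding's inequality, each tail of $\imath_b-H_b$ beyond $g$ has $\mu_b$-probability at most $e^{-g^2/2d}$. Splitting $\mathcal S$ according to whether $\imath_\beta<H_\beta-g$ gives
$$\mu(\mathcal S)\le e^{-g^2/2d}+e^{-g}.$$

Let $E=\{X_0\in\Omega_\beta,\,I\notin\mathcal S\}$. Then $\mathbb P(E^c)\le\varepsilon+\mu(\mathcal S)$. On $E$ we have $\imath_{\beta'}(J)+D>H_\beta-2g$. Thus either $\imath_{\beta'}(J)>H_{\beta'}+g$ or $D>\Delta H-3g$. Since $1-r\le\mathbb P(E^c)+\mathbb Q(E)$ by (1), Lemma 3 yields
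$$1-r\le\varepsilon+2e^{-\eta^2d/2}+e^{-\eta d}+e^{-(\Delta H-4\eta d)/B}.\tag{6}$$
Recall that $\Delta H\ge d\Delta/10$ and $\sqrt d\,\Delta\ge x$. It follows that
$$1-r\le\varepsilon+4e^{-cx}\qquad\text{for }x\ge1.\tag{7}$$

*Small steps.* For a measure $\nu$ on labels, put $M_\theta(\nu)=\sum_i\min\{\nu(i),e^{-\theta}\}$. Let $\Theta=[H_{\beta'},H_\beta+\sqrt d]$. We estimate
$$R=\int_\Theta[M_\theta(\mu)-M_\theta(\mu')]\,\mathrm d\theta$$
from both sides.

Under $\mu_b$, let $Y=m-d\tanh b$. Then $\partial_b\mu_b=Y\mu_b$ and $\imath_b=H_b-bY$. For almost every $(b,\theta)$,
$$-\partial_bM_\theta(\mu_b)=\mathbb E[Y\mathbf 1\{bY\ge H_b-\theta\}]\ge0.$$
The integral of this expression over $\theta\in[H_b,H_b+\sqrt d]\subset\Theta$ is $\mathbb E[Y_-\min(bY_-,\sqrt d)]$. For $b\in[1/4,1]$, this is at least $(d/4)\Pr(Y\le-\sqrt d)\ge cd$, by the Berry–Esseen theorem. At least half of $[\beta,\beta']$ lies in $[1/4,1]$. Hence $R\ge c_0d\Delta$ for a universal $c_0>0$.

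In the other direction, (1) gives $\mu(\mathcal S)\le\tilde\mu(\mathcal S)+r+\varepsilon$ for every set of labels $\mathcal S$. Therefore $M_\theta(\mu)\le M_\theta(\tilde\mu)+r+\varepsilon$. By subadditivity of $t\mapsto\min(t,e^{-\theta})$,
$$M_\theta(\tilde\mu)-M_\theta(\mu')\le\mathbb E_{\mathbb Q}\Big[\min\{1,e^{\imath_{\beta'}(J)+D-\theta}\}-\min\{1,e^{\imath_{\beta'}(J)-\theta}\}\Big].$$
The bracket is nonnegative, and its integral over $\theta\in\mathbb R$ equals $D$. Lemma 3 now gives
$$c_0d\Delta\le R\le(d\Delta+\sqrt d+B)(r+\varepsilon)+\eta d.$$
Choose $\zeta=\min(c_0/2,1/50)$. Then
$$r+\varepsilon\ge\frac{cx}{1+x}.\tag{8}$$

Using (7) above a sufficiently large constant value of $x$, and (8) below it, gives $1-r\le e^{-cx}+\varepsilon$. ∎

### B.2 Lower bounds in Theorem 2

For swaps with $\beta_n\ge1/2$, let $x_n$ be the quantity $x$ above. Set $x_n=0$ for the others. The former swaps have total length at least $1/2$, and those shorter than $1/(4N)$ account for at most $1/4$. Therefore
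$$\sum_nx_n\ge\frac{d/4}{\sqrt d+\ell\sqrt{\log8N}}\ge\Gamma_N/8.$$
Some $x_n$ is thus at least $\Gamma_N/(8N)$, which gives the first assertion of (a).

Take $c\le1$ in Theorem 1 and put $y_n=1+cx_n+c^2x_n^2/2$. Since $x_n\le\sqrt d$, we have $y_n\le3d$. Consequently
$$\frac1{1-r_n}\ge\frac1{y_n^{-1}+\varepsilon}\ge y_n-9d^{-5}.$$
Sum over $n$ and apply Cauchy–Schwarz to $\sum x_n^2$. For $N\le d^4$, this proves the rest of (a).

If $N>N_*^2$, then trivially $N/\tau\ge N_*^2$. Otherwise $N\le d^4$ and $\log2N\le C\log(2+d/\ell)$, so $\Gamma_N\ge c(N_*-1)$. Part (a) gives
$$N/\tau\ge N+c\Gamma_N^2\ge c'N_*^2.$$
Finally, if every $r_n\le3/4$, then (2) gives $N/\tau\le8N^2$. Hence $N\ge cN_*$. ∎

## C Constructions

### C.1 Proof of Proposition 1

*The code.* Let $W$ be the kernel that flips each sign independently with probability $p$. Draw independent codewords $c(j)\in\{-1,1\}^d$, one for each label $j$. Their coordinates are independent with mean $\tanh\beta/(1-2p)<1$. The random law
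$$\nu(i)=\sum_j\mu'(j)W(i\mid c(j))$$
then has expectation $\mu$.

Write $\nu=\nu_1+\nu_2$, where $\nu_1(i)$ retains the summands that are at most $e^{-g}\mu(i)$. By independence, $\mathrm{Var}\,\nu_1(i)\le e^{-g}\mu(i)^2$.

The expected total mass of $\nu_2$ is the probability that
$$\log\mu'(J)+\log W(I\mid c(J))-\log\mu(I)>-g,$$
where $J\sim\mu'$ and $I\sim W(\cdot\mid c(J))$. The left side has mean $\Delta H-dh(p)\le-2g$, and each of its three terms has variance at most $d$. Chebyshev's inequality bounds the probability by $9d/g^2$. We can therefore fix a code with
$$\|\nu-\mu\|_{\rm TV}\le\tfrac12e^{-g/2}+9d/g^2.$$

*The backward accelerator.* On $\Omega_{\beta'}$, the map sending a point to the codeword of its label is $(2\sqrt d/a)$-Lipschitz. Extend it by Kirszbraun's theorem and project onto $[-1,1]^d$. Call the result $\bar c$.

Let $\chi$ equal $1$ on $(-\infty,t]$, equal $-1$ on $[t+w,\infty)$, and be linear in between. Choose $t$ so that a standard normal, conditioned to avoid $(t,t+w)$, lies to the right of this interval with probability $p$. Then $t\le z_p\le t+w$. The interval therefore has Gaussian mass at most $w\mathcal I(p)e^{wz_p}$. Define
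$$G(x,\xi,\xi')_i=a\,\bar c_i(x)\chi(\xi_i)+\beta/a+\xi_i'.$$
Its Lipschitz constant is at most $2\sqrt d+2a/w+1=L$.

The event that no $\xi_i$ lies in $(t,t+w)$ has probability $\alpha\ge(1-w\mathcal I(p)e^{wz_p})_+^d$. Let $q$ be the density of $X_0$ under $\mathbb Q$, and let $q_1$ be its density given this event. Then $q\ge\alpha q_1$ and
$$\|q_1-\pi^\beta\|_{\rm TV}\le\varepsilon+\|\nu-\mu\|_{\rm TV}.$$

*The forward accelerator.* Use the conditional law of $X_1$ given $X_0$ under $\mathbb Q$. Then $\mathrm d\mathbb Q/\mathrm d\mathbb P=q(X_0)/\pi^\beta(X_0)>0$. By (1),
$$1-r=\iint\min\{\pi^\beta(x)q(y),\,q(x)\pi^\beta(y)\}\,\mathrm dx\,\mathrm dy\ge\alpha\big(1-2\|q_1-\pi^\beta\|_{\rm TV}\big).$$
Substituting the bounds above proves the proposition. ∎

### C.2 Upper bounds in Theorem 2

It suffices to obtain $r_n\le3/4$ for all $n$ with $N\le CN_*$, since then $N/\tau\le8N^2$. We use uniform schedules. Fix a large constant $C_1\ge10$ and then a small constant $c_1\le1/3$.

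*Case $N_*\ge c_1\sqrt d$.* Use classical PT with $N=\lceil2\sqrt d\rceil$. The sufficient statistic $V(x)=\sum_ix_i/a$ has variance at most $2d$ along the path. Neighbouring levels therefore have KL divergence at most $d\Delta^2$. Pinsker's inequality and (1) give $r\le\sqrt{2d}\,\Delta<3/4$.

*Case $N_*<c_1\sqrt d$.* Here $\ell\sqrt{\log(2+d/\ell)}\ge\sqrt d/(2c_1)$. This implies $\ell\ge\sqrt{d/\log d}$ and $L\ge6\sqrt d$.

Take $N=\lceil C_1N_*\rceil$, and apply Proposition 1 with $g=d/N$ and $h(p)=3/N$. Then $p\le0.1$, $w\le4/\ell$ and $wz_p\le1$. Also
$$N\ge\frac{C_1d}{2\ell\sqrt{\log(2+d/\ell)}},\qquad N\ge\sqrt{2+d/\ell}.$$
Using (5), we obtain
$$d\,w\,\mathcal I(p)e^{wz_p}\le\frac{Cd}{\ell N\sqrt{\log N}}\le\frac{C'}{C_1}.$$
This is at most $1/4$ for large $C_1$. Moreover, $18d/g^2\le72C_1^2c_1^2\le1/4$ for small $c_1$. The remaining errors in Proposition 1 tend to zero as $d\to\infty$, so $1-r\ge1/4$. ∎

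### C.3 Proofs of Propositions 2 and 3

Consider one coordinate of $\pi^\beta$, translated so that its wells are at $\pm a$. Its left well has weight $q_\beta\in[0.1,0.5]$, and $|q_\beta-q_{\beta'}|\le\Delta$. Let $\rho_\beta(u)$ be its density at its $u$-quantile.

Write $\Phi$ for the normal distribution function. Put $e_0=\Phi(-a)$ and $\omega(t)=t\sqrt{\log(e/t)}$. We claim that
$$\rho_\beta(u)\asymp\omega\big(\min\{u,\,1-u,\,|u-q_\beta|+e_0\}\big).\tag{9}$$
At a point $x\le0$, the density is comparable to $\mathcal I(v)\asymp\omega(\min\{v,1-v\})$, where $v=\Phi(x+a)$. If $x\le-a$, then $u\asymp v$. If $-a\le x\le0$, then $1-v\ge e_0$ and $|q_\beta-u-q_\beta(1-v)|\le e_0$, so $1-v\asymp|u-q_\beta|+e_0$. In each case, the other two terms of the minimum are bounded below. The argument for $x\ge0$ is symmetric, and (9) follows.

Let $T$ be the increasing map from the marginal at $\beta'$ to the marginal at $\beta$. At quantile $u$, its derivative is $\rho_{\beta'}(u)/\rho_\beta(u)$. Since $\omega$ increases and $\omega(t)/t$ decreases, (9) gives
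$$c\,e_0\le T'\le C\Big(1+\frac{\Delta}{|u-q_\beta|+e_0}\Big).\tag{10}$$

*Proposition 2.* Here $\Delta=1/N\ge1/d$. Replace $T$ by its linear interpolant on the interval where $|u-q_\beta|\le1/(8d)$. By (9), this interval has length at least $c/(d\,\omega(\Delta))$. Its image lies in $[-a,a]$, so the new slope is at most $Cad\,\omega(\Delta)$. By (10), the same bound holds outside the interval.

Apply the modified map in every coordinate. It agrees with the exact transport with probability at least $3/4$. Hence (1) gives $r\le1/2$. ∎

*Proposition 3.* Take $\beta=0$ and $\beta'=1$, and undo the translations. By (10), $|\log T'|\le Ca^2$. The diffeomorphisms
$$T_t(x)=tT(0)+\int_0^xT'(y)^t\,\mathrm dy$$
interpolate between the identity and $T$. Define level $n$ as the coordinatewise image of $\pi^1$ under $T_{1-n/N}$. Neighbouring levels are related exactly by $T_{t+1/N}\circ T_t^{-1}$. Its derivative is $(T')^{1/N}\circ T_t^{-1}$, which lies in $[1/2,2]$ once $N\ge Ca^2/\log2$. ∎

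## D Proof of Theorem 3

**Part (a).** The identity is admissible, so $r_*\le r^{\rm PT}$. For the converse, we construct a statistic that separates $\mathbb P$ from $\mathbb Q$ as well as $V$ separates the two annealing distributions.

Apply Lemma 3 with $\eta=1/d$, so that $B=o(\sqrt d)$. Let $s=(B\sqrt d)^{1/2}$. Then $s\to\infty$, $s=o(\sqrt d)$ and $\mathbb Q(D>s)\to0$.

Set $f(x)=+\infty$ outside $\Omega_\beta$. For $x\in\Omega_\beta$ with label $i$, set
$$f(x)=\max\{m(j):\kappa(i\mid j)\ge e^{-s}\},\qquad\max\emptyset=-\infty.$$
Under $\mathbb Q$, we have $f(X_0)\ge m(J)$ with probability $1-o(1)$.

For any $t$, at most $e^s\,\#\{j:m(j)\ge t\}$ labels have $f\ge t$. Also $\#\{j:m(j)\ge t\}\le e^{-\beta t}(2\cosh\beta)^d$. Put $y=2s/b_0$. The labels with $f\ge t$ and $m<t-y$ then have total $\mu$-mass at most $e^{s-\beta y}\le e^{-s}$. Thus
$$\mathbb P(f(X_0)\ge t)\le\mu(m\ge t-y)+e^{-s}+\varepsilon.$$

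Let $E$ be the event that the first of two paths has a strictly smaller value of $f(X_0)$ than the second. Exchanging the paths turns $E$ into a disjoint event, so $r\ge2(\mathbb P\otimes\mathbb Q)(E)-1$. With independent $S\sim\mu$ and $J\sim\mu'$, we obtain
$$r\ge2\Pr\big(m(J)-m(S)>y\big)-1-o(1).$$
Since $y=o(\sqrt d)$, the Berry–Esseen theorem shows that the right side is $2\Phi(z)-1-o(1)$, where
$$z=\frac{\sqrt d\,(\tanh\beta'-\tanh\beta)}{(\mathrm{sech}^2\beta+\mathrm{sech}^2\beta')^{1/2}}.$$

For classical PT, the likelihood ratio is increasing in $V$. Hence $r^{\rm PT}=2\Pr(V(X')>V(X))-1$ for independent $X\sim\pi^\beta$ and $X'\sim\pi^{\beta'}$. The mean and variance of $V(X')-V(X)$ are $1+O(a^{-2})$ times those of $m(J)-m(S)$. It follows that $r^{\rm PT}=2\Phi(z)-1+o(1)$. All the errors are uniform, which proves the first assertion.

If every step is of order $d^{-1/2}$, the classical rejection rates are bounded away from $0$ and $1$. The swaps with $\beta<b_0$ then contribute a fraction $O(b_0)+o(1)$ of the classical sum in (2). Apply the first assertion to the other swaps and let $b_0\to0$.

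**Part (b).** Fix a small $\zeta>0$, and use (6) with $\eta=\zeta\Delta$. Its first three terms tend to zero because $\sqrt d\,\Delta\to\infty$. Since $a_0\sim a$, we have
$$B\sim\ell\sqrt{\log(1/\Delta)/8}\sim\Delta H/u.$$
Together with $\Delta H\ge d\Delta/10$, this gives $\limsup(1-r_*)\le e^{-(1-40\zeta)u}$.

Conversely, use Proposition 1 with $g=\zeta\Delta H$ and $dh(p)=(1+2\zeta)\Delta H$. The hypotheses give $L\gg\sqrt d$ and $g\gg\sqrt d$. They also give $p\to0$, $w\sim2/\ell$ and $wz_p\to0$. By (5),
$$d\,w\,\mathcal I(p)\to(1+2\zeta)u.$$
Hence $\liminf(1-r_*)\ge e^{-(1+2\zeta)u}$. Let $\zeta\to0$. ∎

## E Proof of the Cited Inequality

No novelty is claimed in this appendix. The argument follows the semigroup method of Bakry & Ledoux (1996), with a profile like that of Milman & Neeman (2022). Related uses of concavity in a covariance or Gram matrix appear in Chen et al. (2026) and arXiv:2612.10723.

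*Concavity.* Let $u_0,\dots,u_q\in\mathbb R^q$ be affinely independent. The law of a random vector $U$ on these points is determined by its mean $y$, which we take in the open simplex. With $\psi=\max_i\langle u_i,\cdot\rangle$, define
$$\Psi(\Sigma,y)=\inf_w\{\mathbb E\psi(w+\Sigma^{1/2}Z)-\langle y,w\rangle\}.$$
By Kantorovich duality, $\Psi(P^\top P,y)=\mathrm{MCov}(\mathrm{Law}(PU))$ for any matrix $P$.

We claim that $\Psi$ is concave in $\Sigma$. By rescaling and taking limits, it suffices to treat $\psi=\log\sum_ie^{\langle u_i,\cdot\rangle}$. After a linear change of variables, it suffices to check the second derivative at $\Sigma=\mathrm{Id}$. Put $A(z)=\nabla^2\psi(w+z)$, where $w$ is the minimiser. For symmetric $R$, Gaussian integration by parts gives
$$4\,\partial_t^2\Psi(\mathrm{Id}+tR,y)\big|_{t=0}=\min_v\mathbb E\langle A(RZ-v),RZ-v\rangle-\mathbb E\,\mathrm{tr}(RAR).$$
Apply the matrix Brascamp–Lieb inequality (Cordero-Erausquin, 2019, Theorem 4) with weight $A\gamma$ to the field $z\mapsto Rz$. It shows that this expression is nonpositive, provided that for all vectors $v_1,\dots,v_q$,
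$$\sum_{j,k}\big\langle(\partial_kA\,A^{-1}\partial_jA-\partial_{jk}A)v_j,v_k\big\rangle\ge0.$$

The derivatives of $\psi$ are cumulants of a law on the $u_i$. Let $Y$ be the corresponding centred vector. Let $V$ be the symmetric part of $[v_1,\dots,v_q]$, and put $f=Y^\top VY$. Every function on affinely independent points is affine, so the first part of the sum is $|A^{-1/2}\mathbb E[Yf]|^2=\mathrm{Var}f$. The subtracted part is $\mathrm{Var}f-2\,\mathrm{tr}(VAVA)$. The sum is therefore $2\,\mathrm{tr}(VAVA)\ge0$.

*A covariance bound.* Return to $\psi=\max_i\langle u_i,\cdot\rangle$. Let $\phi(y)=\Psi(\mathrm{Id},y)$, and let $T\succ0$ be the Hessian of $w\mapsto\mathbb E\psi(w+Z)$ at the minimiser. Then $\nabla^2\phi=-T^{-1}$ and $\nabla_\Sigma\Psi(\mathrm{Id},y)=T/2$. Homogeneity gives $\phi=\mathrm{tr}\,T$.

For any coupling of $U$ with a standard Gaussian $Z$, put $M=\mathbb E[UZ^\top]$ and $P=M^\top T^{-1}$. By concavity,
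$$\mathrm{tr}(M^\top T^{-1}M)\le\Psi(P^\top P,y)\le\tfrac12\phi(y)+\tfrac12\mathrm{tr}(M^\top T^{-1}M).$$
Thus $\mathrm{tr}(M^\top T^{-1}M)\le\phi(y)$.

*Interpolation.* Suppose $F$ takes the values $u_i$, each with positive probability. Let $W$ be a Brownian motion and $y_s=\mathbb E[F(W_1)\mid W_s]$. Then $\mathrm dy_s=(1-s)^{-1/2}M_s\,\mathrm dW_s$, where $M_s$ obeys the covariance bound at $y_s$. By Itô's formula, $\phi(y_s)/\sqrt{1-s}$ is a submartingale. Hence
$$\mathrm{MCov}(F_\#\gamma)\le(1-s)^{-1/2}\,\mathbb E\,\mathrm{MCov}\big(\mathrm{Law}(F(W_1)\mid W_s)\big).$$

This extends to every finitely valued $F$, by appending small coordinates that make its values affinely independent. It then extends to bounded measurable $F$ by uniform approximation. For bounded Lipschitz $F$, let $s\to1$. Rademacher's theorem, dominated convergence and the identity $\mathrm{MCov}(\mathrm{Law}(PZ))=\|P\|_*$ give (4). ∎
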